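\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{braket}
\usepackage{booktabs}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\Crank}{C_{\mathrm{rank}}}
\newcommand{\Lrank}{L^{*}_{\mathrm{rank}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}
\title{Fisher Rank Growth of Ising and XY Ring Ans\"atze at Every Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
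\maketitle

\begin{abstract}
The depth at which a variational circuit stops gaining independent directions is usually inferred from its quantum Fisher information matrix at small sizes. Seksaria, Desu and Prabhakar bound the rank of this matrix by a linear function of depth, cut off at an orbit dimension. For the Ising and XY rings on three to six qubits they observe equality, with one exception. We prove lower bounds on the generic rank for every size $N\geq3$ and every depth $L$, with an independent angle on each gate. First, the Ising ring on $\ket0^{\otimes N}$ has rank exactly $\min(2NL-N,\,2N^2-2N+1)$, so it saturates at depth $N$. Second, on any translation-invariant pure input the Ising ring obeys a law of the same form, except possibly at one depth, where at most one direction is missing. Third, the XY ring on $\ket0^{\otimes N}$ has rank exactly $\min(3NL,\,N^2-N)$ whenever $N\neq3L+1$. For $N=3L+1\geq7$ we determine its rank to within one. The main step shows that in these circuits a single redundant gate forces the rank to lie within $N$ of its ceiling, apart from the first sublayer and the four-qubit XY ring.
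\end{abstract}

\section{\label{sec:intro}Introduction}
A variational circuit gains independent directions with depth only up to a point. The rank of the quantum Fisher information matrix (QFIM) $F(L)$ counts these directions at depth $L$. The depth $\Lrank$ at which it saturates marks the onset of overparameterisation~\cite{larocca2023}. Seksaria, Desu and Prabhakar~\cite{seksaria2026} propose to predict this depth from the rank law
\begin{equation}
\rank F(L)\leq\min(p_0L-d_0,\ \Crank).
\label{eq:law}
\end{equation}
Here $p_0$ is the number of independent angles per layer, $d_0$ is a deficit of the first layer, and $\Crank$ is the dimension of the orbit of the input under the dynamical Lie algebra (DLA).

A prediction of depth needs the reverse inequality. Ref.~\cite{seksaria2026} supports it by exact computation at small sizes, and related evidence is also numerical~\cite{haug2021,wierichs2025,hashimoto2026}. The general lower bounds of Haferkamp et al.~\cite{haferkamp2022} and Li~\cite{li2022} give one direction per repeated block, whereas Eq.~\eqref{eq:law} allows a number proportional to the qubit count $N$. Equality can also fail over many layers. The open Ising chain slows to four directions per layer halfway to its saturation depth~\cite{seksaria2026}.

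We prove lower bounds for the two free-fermion rings of Ref.~\cite{seksaria2026}, for all $N\geq3$ and generic independent angles (Table~\ref{tab:results}). They show that Eq.~\eqref{eq:law} cannot be improved for these families, except possibly by one direction on one line of sizes and depths, and at one known small case.

\textbf{HVA ring.} A layer of the Ising Hamiltonian variational ansatz (HVA) applies $R_{ZZ}$ on all bonds of the ring, followed by $R_x$ on all qubits. On $\ket0=\ket0^{\otimes N}$, Eq.~\eqref{eq:law} is an equality at every size and depth (Sec.~\ref{sec:hva}).

\textbf{Other inputs.} On any translation-invariant pure input, Gaussian or not, the rank of the HVA ring is the angle count less a fixed deficit, cut off at $\Crank$. At most one depth can depart from this value, and by at most one direction (Sec.~\ref{sec:hva}).

\textbf{XY ring.} A layer applies $R_{XX}$ on all bonds, then $R_{YY}$ on all bonds, then $R_z$ on all qubits. On $\ket0$, Eq.~\eqref{eq:law} is an equality whenever $N\neq3L+1$. On the line $N=3L+1$ our result falls short of an exact value. Its first point, $(N,L)=(4,1)$, is the exception found in Ref.~\cite{seksaria2026}. At every later point we show that at most one direction is missing (Sec.~\ref{sec:xy}).

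\section{\label{sec:increments}Rank increments}
The generic rank is the dimension of an algebraic variety, and this variety inherits the symmetry of the ring. This section uses the symmetry to bound the number of directions that one round of commuting gates can lose.

\subsection{Motivation}
A lower bound on a generic rank is normally proved by exhibiting one good parameter point. Refs.~\cite{haferkamp2022,seksaria2026} use Clifford points, where the rank is a count of distinct Pauli strings or basis states. For the two rings on $\ket0$, the point with all angles $\pi/2$ reaches at most about half of the ceiling at any depth (Appendix~\ref{app:clifford}).

Free-fermion circuits on an open chain have explicit decompositions into nearest-neighbour rotations~\cite{kokcu2022}. These give saturation at linear depth, but they do not show that the gates closing a ring add new directions. Matos et al.~\cite{matos2023} identify the Gaussian states reached by Ising ans\"atze and study the required depth numerically.

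We argue from the consequences of a redundancy instead. If a gate adds no direction, the variety of reachable states is invariant under it. This observation underlies the short proof of linear growth by Li~\cite{li2022}, and similar arguments bound the dimensions of secant varieties~\cite{adlandsvik1987,blomenhofer2023}. We use it to control each gate of a layer separately.

\subsection{\label{sec:setup}Setup and notation}
The qubits are labelled by $\Z_N$, with $N\geq3$, and $\sigma$ is the cyclic shift. A \emph{sublayer} consists of $N$ mutually commuting Pauli strings $h_j=\sigma^jh_0\sigma^{-j}$. It acts as $\prod_je^{-i\theta_jh_j/2}$, with $N$ independent angles. A \emph{ring circuit} is a sequence of sublayers acting on a pure input $\rho_0$ with $\sigma\rho_0\sigma^{-1}=\rho_0$. An HVA layer has two sublayers and an XY layer has three.

Let $\rho_t(\boldsymbol\theta)$ be the state after $t$ sublayers, and let $r_t$ be the largest rank of its QFIM. By analyticity this rank is attained at almost every $\boldsymbol\theta$. Below, $\rank F(L)$ denotes this generic value. The DLA $\mathfrak g$ is generated by all sublayers, and $\Crank=\dim[\mathfrak g,\rho_0]$. We have
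\begin{equation}
r_{t-1}\leq r_t\leq\min(r_{t-1}+N,\ \Crank).
\label{eq:upper}
\end{equation}

For $t\geq2$, let $\mathfrak k_t$ be the Lie algebra generated by sublayers $t-1$ and $t$. Let $D_t$ be the generic dimension of the span of the derivatives $\partial_\mu\rho_t$ and the space $[\mathfrak k_t,\rho_t]$. Then $r_t\leq D_t\leq\Crank$, and $D_t=\Crank$ if $\mathfrak k_t=\mathfrak g$.

The entries of $\rho_t$ are Laurent polynomials in the variables $e^{i\theta_\mu}$. We allow complex angles and write $\cV_t$ for the Zariski closure of the image in the space of complex matrices. This variety is irreducible, and
\begin{equation}
r_t=\dim\cV_t.
\label{eq:dim}
\end{equation}
Indeed, $\dim\cV_t$ is the generic rank of the derivatives $\partial_\mu\rho_t$, and real angles are Zariski dense. At real angles the derivatives are Hermitian, so their real and complex ranks agree, and $F_{\mu\nu}=2\tr(\partial_\mu\rho_t\,\partial_\nu\rho_t)$. The variety $\cV_t$ is invariant under conjugation by $\sigma$ and by the gates of sublayer $t$. We will often use that an irreducible variety has no proper closed subvariety of the same dimension.

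\subsection{\label{sec:tangent}Tangent generators}
Let $\cX$ be an irreducible variety of matrices, with field of rational functions $\C(\cX)$. We need generators whose coefficients depend on the point of $\cX$.

\begin{definition}[Tangent generator]
A sum $T=\sum_ia_iT_i$ of constant matrices $T_i$ with coefficients $a_i\in\C(\cX)$ is \emph{tangent} to $\cX$ if $[T(x),x]$ lies in the tangent space of $\cX$ at a generic point $x$. The tangent sums form a $\C(\cX)$-vector space $\mathfrak v(\cX)$.
\end{definition}

If the rotations generated by $P$ preserve $\cX$, then $P$ is tangent. More generally, apply rotations with commuting Pauli generators $P_1,\ldots,P_k$ to $\cX$, and let $\cX'$ be the closure of the result. It is irreducible, and
\begin{equation}
\dim\cX'-\dim\cX=\text{rank of }P_1,\ldots,P_k\text{ modulo }\mathfrak v(\cX),
\label{eq:gain}
\end{equation}
because the differential of the action at $(\boldsymbol\theta,x)$ is conjugate to the one at $(0,x)$.

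\begin{lemma}[Commutators]
\label{lem:bracket}
If $T=\sum_ia_iT_i$ and $S=\sum_jb_jS_j$ are tangent to $\cX$, then so is
\[
[T,S]+\sum_ia_i'T_i+\sum_jb_j'S_j
\]
for some $a_i',b_j'\in\C(\cX)$. Here $a_i'=0$ when $a_i$ is constant, and $b_j'=0$ when $b_j$ is constant.
\end{lemma}
\begin{proof}
The vector fields $\xi_T(x)=[T(x),x]$ and $\xi_S(x)=[S(x),x]$ are tangent to $\cX$, and hence so is their Lie bracket. For constant matrices, $[\xi_{S_j},\xi_{T_i}]=\xi_{[T_i,S_j]}$. The Leibniz rule then gives the claim, with $a_i'=\xi_S(a_i)$ and $b_j'=-\xi_T(b_j)$.
\end{proof}

\subsection{\label{sec:window}Cyclic redundancy}
Fix $t\geq2$. We write $g_j$ for the generators of sublayer $t-1$ and $h_j$ for those of sublayer $t$, and we put $\cV=\cV_{t-1}$ and $\cW=\cV_t$. For $I\subseteq\Z_N$, let $\cV[I]\subseteq\cW$ be the variety obtained from $\cV$ by applying only the gates $h_j$ with $j\in I$. It is invariant under the rotations of every $g_k$ that commutes with all these $h_j$.

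\begin{proposition}[Window bound]
\label{prop:window}
In a ring circuit, suppose that $g_0$ commutes with every $h_j$ outside a window of $w$ consecutive indices, where $1\leq w\leq N$. Then
\begin{equation}
r_t\geq\min(r_{t-1}+N-w+1,\ D_t).
\end{equation}
\end{proposition}
\begin{proof}
Put $k=r_t-r_{t-1}$ and assume $k\leq N-w$. By Eq.~\eqref{eq:gain}, the $h_j$ have rank $k$ modulo $\mathfrak v(\cV)$. Since $\cV$ is invariant under $\sigma$, shifting a set of indices does not change its rank. Let $h_s$ be the first of $h_0,h_1,\ldots$ that depends on the earlier ones. Then every $h_j$ depends on its $s$ predecessors. Hence $s=k$, and any $k$ consecutive generators have rank $k$.

Choose a set $I$ of $k$ consecutive indices outside the window. Then $\cV[I]$ has the dimension of $\cW$, so $\cV[I]=\cW$. Thus $\cW$ is invariant under the rotations of $g_0$, and by the shift under those of every $g_j$. All $g_j$ and $h_j$ are therefore tangent to $\cW$. By Lemma~\ref{lem:bracket} so is all of $\mathfrak k_t$, which means that $r_t=D_t$.
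\end{proof}

Proposition~\ref{prop:window} does not require free fermions. For example, a ring circuit that alternates $Z_jZ_{j+1}Z_{j+2}$ with $X_j$ has $w=3$ and $D_t=\Crank$. Each sublayer after the first adds at least $N-2$ directions or reaches the ceiling.

\section{\label{sec:interlock}Interlocking sublayers}
For the HVA ring, the window bound still allows one lost direction in every sublayer. This section excludes that loss until the rank is within $N$ of the ceiling.

\begin{definition}[Interlocking]
Two consecutive sublayers \emph{interlock} if the graph of anticommuting pairs among their $2N$ generators is a disjoint union of cycles, each of length at least $6$.
\end{definition}

Throughout this section, sublayers $t-1$ and $t$ interlock, and we keep the notation of Sec.~\ref{sec:window}.

\subsection{\label{sec:blocks}Arcs and blocks}
Pauli strings that anticommute along a cycle generate a free-fermion algebra~\cite{chapman2020,wiersema2024}. We recall its structure in the form we need.

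Fix one cycle, of length $2m$ with $m\geq3$. List its strings as $p_a$, $a\in\Z$, with period $2m$, so that the $p_{2i}$ belong to sublayer $t$. An \emph{arc} is a product $p_ap_{a+1}\cdots p_{b-1}$ with $0<b-a<2m$. A string $p_c$ anticommutes with an arc only if exactly one of its two neighbours lies in the arc. Their product is then a multiple of an arc that is one step longer or shorter. The Lie algebra generated by the cycle therefore lies in the span of the arcs.

Define $E_{a,a+1}=-\frac i2p_a$, and $E_{a,b+1}=[E_{ab},E_{b,b+1}]$ for $a<b<a+2m-1$. Set $E_{ba}=-E_{ab}$. For $a<b$, the operator $E_{ab}$ is a non-zero multiple of the arc $p_a\cdots p_{b-1}$. Any $2m-1$ consecutive strings obey the defining relations of the Majorana products $i\gamma_a\gamma_{a+1}$. Within any window of $2m$ consecutive indices, the $E_{ab}$ therefore obey the relations of $\mathfrak{so}(2m)$:
\begin{equation}
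[E_{ab},E_{bc}]=E_{ac},\qquad[E_{ab},E_{cd}]=0\qquad(a,b,c,d\text{ distinct}).
\label{eq:so}
\end{equation}

We group the indices into pairs $\{2i,2i+1\}$. For a $2\times2$ matrix $A$ and $0<|i-j|<m$, define the \emph{block}
\begin{equation}
B_{ij}(A)=\sum_{\alpha,\beta\in\{0,1\}}A_{\alpha\beta}\,E_{2i+\alpha,\,2j+\beta}.
\end{equation}
Its \emph{range} is $|i-j|$. By Eq.~\eqref{eq:so}, commutators multiply the matrices:
\begin{equation}
[B_{ij}(A),B_{jk}(A')]=B_{ik}(AA')\qquad(i<j<k<i+m).
\label{eq:product}
\end{equation}

Only two kinds of arc lie outside the blocks. These are the strings $p_{2i}$, and the arcs that contain every string except one $p_{2i}$. To describe the second kind, define $\Pi$ by $E_{2m-1,2m}=\Pi E_{2m-1,0}$. It is a non-zero multiple of $p_0\cdots p_{2m-1}$, so it commutes with every $p_a$. Arcs of the second kind are multiples of $\Pi p_{2i}$. Taking commutators with $E_{01}$ and $E_{2m-2,2m-1}$ gives $B_{m-1,m}(A')=\Pi B_{m-1,0}(A')$. Eq.~\eqref{eq:so} then yields
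\begin{equation}
[B_{0,m-1}(A),B_{m-1,m}(A')]=\Pi\big(\tr(A'JA)\,E_{01}-\tr(JA'A)\,E_{2m-2,2m-1}\big),
\label{eq:wrap}
\end{equation}
where $J=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$.

\subsection{\label{sec:one}One redundant gate}
One redundancy in the last sublayer makes three of the four directions in every block of range one tangent. We write $\K=\C(\cW)$.

\begin{lemma}[Tangent hyperplanes]
\label{lem:hyperplane}
Suppose that $r_t<r_{t-1}+N$. For each cycle and each $i$, there is an invertible $2\times2$ matrix $M_i$ over $\K$ such that $B_{i,i+1}(A)$ is tangent to $\cW$ whenever $\tr(M_iA)=0$.
\end{lemma}
\begin{proof}
Take $i=0$. The generators $E_{01}$ and $E_{23}$ belong to sublayer $t$. They are the only ones in it that fail to commute with $E_{12}$, which belongs to sublayer $t-1$. Let $\cU\subseteq\cW$ be the variety obtained from $\cV$ by applying the other $N-2$ gates of sublayer $t$. Then $E_{12}$ is tangent to $\cU$.

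By assumption, some $h_j$ depends on the others modulo $\mathfrak v(\cV)$. By the shift, every $h_j$ does. Any single gate can thus be omitted from sublayer $t$ without changing $\cW$. In particular, the rotations of $E_{01}$ alone sweep $\cU$ over a dense subset of $\cW$, and so do the rotations of $E_{23}$ alone.

If $\cU=\cW$, then $E_{01}$, $E_{12}$ and $E_{23}$ are tangent to $\cW$. So are their commutators, which span the whole block, and we may take $M_0$ to be the identity.

Otherwise $\cU$ has codimension one in $\cW$. Let $\cW^\circ$ be the set of smooth points $x\in\cW$ at which the map $A\mapsto[B_{01}(A),x]$ has maximal rank modulo the tangent space of $\cW$. This set is dense and open. It is invariant under the rotations of $E_{01}$, because they preserve both $\cW$ and the block. It must therefore meet $\cU$, and so it contains a generic point of $\cU$.

By Eq.~\eqref{eq:gain}, neither $E_{01}$ nor $E_{23}$ is tangent to $\cU$. Both are tangent to $\cW$, whose tangent space at a generic point of $\cU$ is larger by only one dimension. Hence there is a non-zero $\lambda\in\C(\cU)$ such that
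\[
T=E_{23}-\lambda E_{01}
\]
is tangent to $\cU$. Lemma~\ref{lem:bracket}, applied to $E_{12}$ and $T$, gives a second tangent sum
\[
S=E_{13}+\lambda E_{02}+\nu E_{01},\qquad\nu\in\C(\cU).
\]
By Eq.~\eqref{eq:so},
\[
[T,S]=(1+\lambda^2)E_{12}-2\lambda E_{03}.
\]
We apply Lemma~\ref{lem:bracket} again, now to $T$ and $S$. Its extra terms are multiples of $E_{01}$ and $E_{02}$. Since $\lambda\neq0$ and $E_{12}$ is tangent, some sum $E_{03}+\mu E_{02}+\nu'E_{01}$ is tangent to $\cU$.

The generator $E_{01}$ is tangent to $\cW$ at every smooth point. At a generic $x\in\cU$, the three elements
\[
E_{12},\qquad E_{13}+\lambda E_{02},\qquad E_{03}+\mu E_{02}
\]
are therefore tangent to $\cW$. They span the blocks $B_{01}(A)$ with
\[
\tr(MA)=0,\qquad M=\begin{pmatrix}1&0\\-\mu&-\lambda\end{pmatrix},
\]
and $\det M=-\lambda\neq0$. Since $x\in\cW^\circ$, the maximal rank in the definition of $\cW^\circ$ is at most one. If it is zero, the whole block is tangent. If it is one, the kernel is a hyperplane that varies algebraically over $\cW^\circ$. Its defining matrix is invertible at $x$, and hence invertible over $\K$.
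\end{proof}

\subsection{\label{sec:spread}Propagation around the ring}
Because the matrices $M_i$ are invertible, commutators of the tangent hyperplanes account for every longer arc.

\begin{theorem}[No early redundancy]
\label{thm:step}
If sublayers $t-1$ and $t$ of a ring circuit interlock, then
\begin{equation}
r_t\geq\min(r_{t-1}+N,\ D_t-N).
\end{equation}
\end{theorem}
\begin{proof}
Assume $r_t<r_{t-1}+N$, and write $\mathfrak v=\mathfrak v(\cW)$. All spans in this proof are over $\K$. The difference $D_t-r_t$ is the rank of $\mathfrak k_t$ modulo $\mathfrak v$, and we must show that it is at most $N$.

Fix a cycle of length $2m$. Let $\mathfrak u$ be the span of its $m$ blocks of range one, and put $\mathfrak w=\mathfrak v+\mathfrak u$. Lemma~\ref{lem:hyperplane} gives $\dim\mathfrak w/\mathfrak v\leq m$. We show that $\mathfrak w$ contains every arc of the cycle. The strings $p_{2i}$ already lie in $\mathfrak v$. Write
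\[
H_i=\{A:\tr(M_iA)=0\}=M_i^{-1}\mathfrak{sl}_2=\mathfrak{sl}_2M_i^{-1},
\]
where $\mathfrak{sl}_2$ is the space of traceless $2\times2$ matrices.

\emph{Range two.} For $A\in H_i$ and $A'\in H_{i+1}$, Lemma~\ref{lem:bracket} and Eq.~\eqref{eq:product} give $B_{i,i+2}(AA')\in\mathfrak w$. Products of two traceless matrices span all $2\times2$ matrices, and so the products $AA'$ do as well. Thus every block of range two lies in $\mathfrak w$. Since $m\geq3$, any two blocks of range one fit in a common window. By Eq.~\eqref{eq:so}, their commutator is zero, a block of range two, or a combination of strings $p_{2i}$. Hence
\begin{equation}
[\mathfrak u,\mathfrak u]\subseteq\mathfrak w.
\label{eq:uu}
\end{equation}

\emph{Longer range.} Suppose that the blocks of range $d$ lie in $\mathfrak w$, where $2\leq d\leq m-1$. For any matrix $A$, choose $U\in\mathfrak u$ such that $B_{i,i+d}(A)+U$ is tangent. Apply Lemma~\ref{lem:bracket} to this sum and to $B_{i+d,i+d+1}(A')$ with $A'\in H_{i+d}$. The extra terms are blocks of range $d$ or one, so they lie in $\mathfrak w$. With Eq.~\eqref{eq:uu} we obtain
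\begin{equation}
[B_{i,i+d}(A),B_{i+d,i+d+1}(A')]\in\mathfrak w.
\label{eq:next}
\end{equation}
If $d\leq m-2$, this commutator is $B_{i,i+d+1}(AA')$. The space $H_{i+d}$ contains an invertible matrix and $A$ is arbitrary, so all blocks of range $d+1$ lie in $\mathfrak w$. By induction, all blocks do.

\emph{Closing the cycle.} Take $d=m-1$ and $i=0$ in Eq.~\eqref{eq:next}, and use Eq.~\eqref{eq:wrap}. The matrices $A'J$ and $JA'$ are linearly dependent only if $A'$ commutes or anticommutes with $J$. Each condition defines a two-dimensional space, so the three-dimensional space $H_{m-1}$ contains an $A'$ that satisfies neither. For this $A'$, the two traces in Eq.~\eqref{eq:wrap} are independent linear forms in $A$. Hence $\Pi p_0\in\mathfrak w$. Starting the labels at another pair gives $\Pi p_{2i}\in\mathfrak w$ for every $i$.

The algebra of one cycle thus has rank at most $m$ modulo $\mathfrak v$. Different cycles commute, so $\mathfrak k_t$ is the sum of their algebras. Their values of $m$ add up to $N$.
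\end{proof}

\section{\label{sec:hva}HVA ring}
The two sublayers of the HVA ring generate its whole DLA, so the two bounds apply at every step with $D_t=\Crank$. The input enters only through the ceiling and the deficit $d=N-r_1$ of the first $R_{ZZ}$ sublayer.

\subsection{Translation-invariant inputs}
\begin{theorem}[HVA ring]
\label{thm:hva}
Let $N\geq3$ and $L\geq1$. On any translation-invariant pure input, the HVA ring has generic rank
\begin{equation}
\rank F(L)=\min(2NL-d,\ \Crank),
\label{eq:hva}
\end{equation}
except possibly when $\Crank-N<2NL-d\leq\Crank+1$. At most one depth $L$ lies in this range, and there the rank is smaller than Eq.~\eqref{eq:hva} by at most one.
\end{theorem}
\begin{proof}
The strings $X_0,Z_0Z_1,X_1,Z_1Z_2,\ldots$ anticommute along one cycle of length $2N$. Theorem~\ref{thm:step}, and Proposition~\ref{prop:window} with $w=2$, give for all $t\geq2$
\begin{align}
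r_t&\geq\min(r_{t-1}+N,\ \Crank-N),\label{eq:fine}\\
r_t&\geq\min(r_{t-1}+N-1,\ \Crank).\label{eq:coarse}
\end{align}
Put $\ell_t=Nt-d$, so that $\ell_1=r_1$. Eq.~\eqref{eq:upper} gives $r_t\leq\min(\ell_t,\Crank)$. By induction on Eq.~\eqref{eq:fine}, $r_t=\ell_t$ as long as $\ell_t\leq\Crank-N$.

Let $s$ be the first index with $\ell_s>\Crank-N$. Then $\ell_s\leq\Crank$. Also $r_s\geq\ell_s-1$, by Eq.~\eqref{eq:coarse} if $s\geq2$ and trivially if $s=1$. One more use of Eq.~\eqref{eq:coarse} gives $r_{s+1}\geq\min(\ell_{s+1}-2,\Crank)$. Since $\ell_{s+1}\geq\Crank+1$, this lower bound is $\Crank$ unless $\ell_{s+1}=\Crank+1$, in which case it is $\Crank-1$. A last use of Eq.~\eqref{eq:coarse} gives $r_{s+2}=\Crank$.

Now set $t=2L$. The excluded range contains $N+1$ integers, and $\ell_{2L}$ grows in steps of $2N$.
\end{proof}

\subsection{Product inputs}
For the input of Ref.~\cite{seksaria2026}, no depth falls in the excluded range.

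\begin{corollary}[Exact rank law]
\label{cor:hva}
For all $N\geq3$ and $L\geq1$, the HVA ring on $\ket0$ has generic rank
\begin{equation}
\rank F(L)=\min(2NL-N,\ 2N^2-2N+1).
\end{equation}
In particular, $\Lrank=N$.
\end{corollary}
\begin{proof}
The first sublayer fixes $\ket0$, so $d=N$. The ceiling is listed in Ref.~\cite{seksaria2026}, and it can be read off the arcs, which span $\mathfrak g$. An arc flips an interval of qubits. Each of the $N(N-1)$ non-empty proper intervals occurs with both a real and an imaginary amplitude. The whole ring occurs only with a real amplitude. Hence $\Crank=2N(N-1)+1$.

The excluded range of Theorem~\ref{thm:hva} is then
\[
(2N-3)N+2\leq(2L-1)N\leq(2N-2)N+2.
\]
For $N\geq3$ this requires $2L-1=2N-2$, which is impossible.
\end{proof}

On $\ket+^{\otimes N}$, the same circuit is the multi-angle quantum approximate optimisation algorithm on a cycle~\cite{herrman2022}. After a Hadamard gate on every qubit, its generators are the $X_jX_{j+1}$ and $Z_j$ of Sec.~\ref{sec:xy}, so $d=0$ and $\Crank=N(N-1)$. Theorem~\ref{thm:hva} gives the rank $\min(2NL,N(N-1))$ whenever $N\neq2L+1$.

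\section{\label{sec:xy}XY ring}
The XY ring has three sublayers, and two consecutive ones need not generate the DLA. This section checks that $D_t$ still equals the ceiling at the steps where we need it, and then counts directions.

\subsection{Consecutive sublayers}
Let $\gamma_{2j}=Z_0\cdots Z_{j-1}X_j$ and $\gamma_{2j+1}=Z_0\cdots Z_{j-1}Y_j$. The circuit keeps $\ket0$ in the subspace of even parity. On this subspace, with indices modulo $2N$,
\begin{equation}
X_jX_{j+1}\propto\gamma_{2j+1}\gamma_{2j+2},\qquad
Y_jY_{j+1}\propto\gamma_{2j}\gamma_{2j+3},\qquad
Z_j\propto\gamma_{2j}\gamma_{2j+1}.
\end{equation}
A set of such products that connects all $2N$ modes generates $\mathfrak{so}(2N)$. The orbit of $\ket0$ is then the manifold $SO(2N)/U(N)$ of even pure Gaussian states, so $\Crank=N(N-1)$. There are two kinds of step.
\begin{itemize}
\item From $R_{YY}$ to $R_z$, and from $R_z$ to $R_{XX}$, the generators anticommute along one cycle of length $2N$ and connect all modes. The sublayers interlock, $w=2$, and $D_t=\Crank$.
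\item From $R_{XX}$ to $R_{YY}$, the string $X_jX_{j+1}$ anticommutes exactly with $Y_{j-1}Y_j$ and $Y_{j+1}Y_{j+2}$, so we may take $w=3$. For odd $N$ there is again one cycle connecting all modes, and $D_t=\Crank$. For even $N\geq6$ there are two cycles of length $N$, so the sublayers interlock. Appendix~\ref{app:even} shows that in this case $r_2=2N$, and that $D_t=\Crank$ at every later step of this kind.
\end{itemize}

\subsection{Rank and depth}
\begin{theorem}[XY ring]
\label{thm:xy}
Let $N\geq3$ and $L\geq1$. If $N\neq3L+1$, the XY ring on $\ket0$ has generic rank
\begin{equation}
\rank F(L)=\min\big(3NL,\ N(N-1)\big).
\end{equation}
If $N=3L+1\geq7$, the generic rank is $N(N-1)$ or $N(N-1)-1$.
\end{theorem}
\begin{proof}
The first sublayer flips $N$ distinct pairs of qubits, so $r_1=N$.

Assume first that $N\neq4$. We claim that $r_t=Nt$ for $1\leq t\leq N-2$. The case of even $N$ and $t=2$ is Lemma~\ref{lem:first}. Every other step has interlocking sublayers and $D_t=\Crank$. Theorem~\ref{thm:step} and induction then give $r_t\geq\min(Nt,N(N-2))=Nt$. This proves the theorem when $3L\leq N-2$, and it shows that $r_{N-2}=\Crank-N$.

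If $3L=N-1$, the last step goes from $R_{YY}$ to $R_z$. Proposition~\ref{prop:window} with $w=2$ gives $r_{3L}\geq\Crank-1$.

If $3L\geq N$, apply Proposition~\ref{prop:window} with $w=3$ at step $N-1$, where $D_{N-1}=\Crank$. It gives $r_{3L-1}\geq r_{N-1}\geq\Crank-2$. Step $3L$ has $w=2$, so $r_{3L}\geq\min(\Crank+N-3,\Crank)=\Crank$.

Finally let $N=4$, so that $L\geq2$ and $\Crank=12$. Steps $3$, $4$ and $6$ have $w=2$ and $D_t=\Crank$. Each adds at least three directions or reaches the ceiling. Hence $r_6\geq\min(4+9,12)=12$.
\end{proof}

Theorem~\ref{thm:xy} gives $\Lrank=\lceil N/3\rceil$ when $N\not\equiv1\pmod3$. For the other sizes, $\Lrank$ is $(N-1)/3$ or $(N+2)/3$. For every $N\geq3$, a depth of $\lceil N/3\rceil$ reaches a non-empty open set of even pure Gaussian states.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\caption{Generic QFIM rank for $N\geq3$ and $L\geq1$. In the excluded cases the rank is at most one below the listed value. The only larger gap is the XY ring at $(N,L)=(4,1)$, whose rank is $10$~\cite{seksaria2026}.}
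\label{tab:results}
\medskip
\begin{tabular}{@{}llll@{}}
\toprule
Ansatz & Input & $\rank F(L)$ & Excluded cases\\
\midrule
HVA ring & $\ket0^{\otimes N}$ & $\min(2NL-N,\,2N^2-2N+1)$ & none\\
HVA ring & $\ket+^{\otimes N}$ & $\min(2NL,\,N^2-N)$ & $N=2L+1$\\
HVA ring & any invariant pure state & $\min(2NL-d,\,\Crank)$ & at most one $L$\\
XY ring & $\ket0^{\otimes N}$ & $\min(3NL,\,N^2-N)$ & $N=3L+1$\\
\bottomrule
\end{tabular}
\end{table}

\section{\label{sec:conclusion}Conclusion}
On a ring with a translation-invariant input, one redundant gate makes every gate of its sublayer dispensable. When consecutive sublayers interlock, this leaves at most $N$ directions for those two sublayers to add (Theorem~\ref{thm:step}). It follows that the rank law of Ref.~\cite{seksaria2026} is exact on $\ket0$ for the HVA ring at all $N\geq3$ (Corollary~\ref{cor:hva}), and for the XY ring off the line $N=3L+1$ (Theorem~\ref{thm:xy}). For other invariant pure inputs, the HVA ring loses at most one direction at one depth (Theorem~\ref{thm:hva}).

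Two questions remain open. On the line $N=3L+1$, the XY ring has exactly as many angles as its orbit has dimensions, and we have not excluded that its states lie on a hypersurface for $N\geq7$. Our method also says nothing about the open XY chain, because it relies on the shift to move a redundancy from one gate to all the others. The slow phase of the open Ising chain shows that the local pattern of gates alone does not imply the law.

\appendix

\section{\label{app:clifford}Uniform Clifford points}
At angles that are multiples of $\pi/2$, each generator conjugated by the earlier gates is a Pauli string $\hat H_\mu$, up to sign. The rank on $\ket0$ is the number of distinct vectors $\ket x$ and $i\ket x$ with $x\neq0$ among the $\pm\hat H_\mu\ket0$~\cite{seksaria2026}.

\begin{proposition}[Half of the ceiling]
Suppose that the gates of each sublayer share one angle, a multiple of $\pi/2$. At this point the QFIM on $\ket0$ has rank at most $N(N-1)+1$ for the HVA ring, and at most $N(N-1)/2$ for the XY ring.
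\end{proposition}
\begin{proof}
In both rings the generators are real matrices, and the product of all generators of a sublayer commutes with every generator. A product of generators therefore anticommutes with an even number of the gates in any sublayer. Conjugation by a whole sublayer at angle $\pi/2$ multiplies it by an even number of factors $ih_j$, so it remains a real multiple of a product of generators. Every $\hat H_\mu$ is thus real, and no vector $i\ket x$ occurs. The non-zero strings $x$ that can occur are the $N(N-1)+1$ intervals for the HVA ring and the $N(N-1)/2$ pairs for the XY ring.
\end{proof}

\section{\label{app:even}XY ring of even size}
This appendix treats the step from $R_{XX}$ to $R_{YY}$ for the XY ring on $\ket0$ with even $N\geq6$.

\begin{lemma}[First layer]
\label{lem:first}
For even $N\geq6$, $r_2=2N$.
\end{lemma}
\begin{proof}
Set the $R_{XX}$ angles to $0$ on the bonds $(0,1)$ and $(1,2)$, and to $\pi/2$ on the others. The $XX$ generators flip the $N$ neighbouring pairs. After conjugation, the generators $Y_jY_{j+1}$ with $j=-1,0,1,2$ flip the pairs
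\[
\{-2,0\},\quad\{-1,1\},\quad\{1,3\},\quad\{2,4\}.
\]
Those with $3\leq j\leq N-2$ flip $\{j-1,j+2\}$. For even $N\geq6$ these $2N$ pairs are distinct, so the rank at this point is $2N$.
\end{proof}

\begin{lemma}[Later layers]
For even $N\geq6$ and $t=5,8,11,\ldots$, we have $D_t=N(N-1)$.
\end{lemma}
\begin{proof}
Split the Majorana modes into those with index $1$ or $2$ modulo $4$, and the rest. The $XX$ and $YY$ generators preserve both classes and connect each of them. Thus $\mathfrak k_t$ acts as the Lie algebra of $K=SO(N)\times SO(N)$.

We use the normal form of a Gaussian state across two sets of modes~\cite{botero2004}. The state is determined by its covariance matrix $\Gamma_{ab}=\frac i2\langle[\gamma_a,\gamma_b]\rangle$, which is real and antisymmetric with $\Gamma^2=-1$. With respect to the two classes,
\[
\Gamma=\begin{pmatrix}P&Q\\-Q^{\mathsf T}&P'\end{pmatrix},\qquad QQ^{\mathsf T}=1+P^2,\qquad PQ+QP'=0.
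\]
If $\|P\|<1$, then $Q=(1+P^2)^{1/2}O$ with $O$ orthogonal, and $P'=-Q^{-1}PQ$. The pair $(P,O)$ therefore gives coordinates on an open part of the orbit. An element $(R,R')\in K$ sends it to $(RPR^{\mathsf T},ROR'^{\mathsf T})$.

Use only the first-layer gates $R_{XX}$ on the bonds $(2i,2i+1)$ and $R_z$ on the qubits $2i$, and set all other angles to zero. This prepares any product of the two-qubit states $\cos\alpha_i\ket{00}+\sin\alpha_i\ket{11}$. For such a state, $P$ is a direct sum of the blocks $\pm\sin(2\alpha_i)J$. Every real antisymmetric $P$ with $\|P\|<1$ is conjugate under $SO(N)$ to a matrix of this form.

Applying $K$ to the states $\rho_t(\boldsymbol\theta)$ thus gives every such $P$, together with a whole connected component of choices of $O$. These states have positive measure in the orbit. By Sard's theorem, the map $(k,\boldsymbol\theta)\mapsto k\cdot\rho_t(\boldsymbol\theta)$ has rank $N(N-1)$ at some point. Its rank does not depend on $k$, and its generic rank is $D_t$.
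\end{proof}

\end{document}
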